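# Tight Value-Location Bounds for Value-Symmetric Concurrent Bounded Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-blocking queue of capacity $C$, shared by $T$ processes through reads, writes and compare-and-set, may need more than $C$ locations for its elements. Aksenov, Koval, Kuznetsov and Paramonov proved that *value-independent* implementations need about $T/24$ extra value-locations when $T<2C$.

We remove the restriction on $T$ for every $C\ge3$. With value-independence read as in their proof, the overhead is at least $\min\{C-2,(T-6)/4\}$. For implementations that are also *symmetric* under renaming of values, the optimal overhead is $\Theta(\min\{C,T\}+\sqrt T)$. If we keep symmetry but drop the independence condition on dequeues, the optimum falls to $\Theta(\sqrt T)$. The lower bounds hold for deterministic obstruction-free implementations, and the matching algorithms are lock-free. As in the earlier lower bound, only value-locations are counted. Our algorithms also use one metadata location of unlimited size.

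## 1 Introduction

A non-blocking data structure has to keep working while any of its processes is stalled. A process can stall just before a compare-and-set (CAS) and execute it much later, when the location holds the expected content again for an unrelated reason. This is the ABA problem, and guarding against it costs memory.

Bounded queues make this cost easy to measure. A sequential queue of capacity $C$ stores its elements in $C$ locations. If a concurrent one uses $C+X$ such *value-locations*, we call $X$ its *overhead*. Aksenov, Koval, Kuznetsov and Paramonov [1] proved that

$$X\ge\lfloor (T-24)/24\rfloor\qquad\text{when }T<2C$$

for obstruction-free, linearizable, *value-independent* implementations with $T$ processes. They also gave an algorithm with overhead $O(T)$. Value-independence has three parts: operations do not invent values (*non-creativity*), enqueues treat all new values alike, and dequeues return a value stored in a single location regardless of what it is.

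This leaves a question open: **what is the optimal overhead as a function of both the capacity and the number of processes?**

**Our contribution.** We answer this up to constant factors for $C\ge3$ and *symmetric* implementations. Symmetry means that renaming values that are absent from memory only renames the outcome of a solo run. It holds for any code that only copies values and tests them for equality, and keeps none of them in its metadata.

Let $B=\lceil\sqrt{2T}\rceil$. For deterministic implementations with $C\ge3$ and at least $5TC$ possible values, we prove these bounds on $X$.

| Class | Lower bound (obstruction-free) | Upper bound (lock-free) |
|---|---|---|
| value-independent | $\min\{C-2,\ (T-6)/4\}$ | $\min\{T-1,\ C+6B+8\}$ |
| non-creative and symmetric | $\sqrt{T/12}-2$ | $3B+4$ |
| value-independent and symmetric | the larger of the two above | $\min\{T-1,\ C+6B+8\}$ |

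In the range $T<2C$, the first row raises the constant of [1] from $1/24$ to $1/4$. Here we read value-independence as it is used in the proof in [1]. The definitions there are worded more narrowly, and under that wording we obtain $1/20$ (Section 3.3 and Remark 12).

Outside that range, the overhead stops growing linearly in $T$. For $\sqrt T\ll C\le T/4$, the first row determines it as $(1+o(1))C$. Once $T$ exceeds $C^2$, the overhead of symmetric implementations grows like $\sqrt T$.

**Practical impact.** The lower bounds hold however much metadata is available. For example, a value-independent queue shared by $4C$ or more processes needs at least $2C-2$ value-locations. Our algorithms show the limits of such bounds. They rely on a large metadata word, so they are not practical and do not give sublinear total memory.

**Theoretical impact.** The results locate the source of the linear bound: it depends on the condition imposed on dequeues. Without that condition, a queue can use some of its own past inputs as synchronization markers.

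## 2 Memory Overhead: The Intuition

### 2.1 One Spare Location per Process

We begin with a simple queue on $C+T-1$ value-locations, which we also call *cells*. One versioned metadata word holds the list of cells that form the queue and at most one reserved cell per process. It is updated by a read–CAS retry loop.

An enqueue returns `false` if the list has length $C$. Otherwise it reserves a cell that is neither listed nor reserved. Such a cell exists because at most $(C-1)+(T-1)$ cells are unavailable. The enqueue writes its value there. Then, in one update, it drops the reservation and appends the cell if there is room, and it responds accordingly.

A dequeue returns $\bot$ if the list is empty. Otherwise it reads the first listed cell and removes it from the list, retrying if the metadata has changed in between.

Listed cells are never written, so each operation linearizes at its last metadata access. An update fails only when another succeeds, so the queue is lock-free. It never inspects a value.

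### 2.2 Tolerating a Late Dequeue

The rest of this section is informal. To save space, a queue must reuse cells on which stalled processes are about to act. A late `CAS(c, x, ⊥)` can then erase a new occurrence of $x$ from the middle of the queue.

This is repairable if the late process is a dequeue that has not yet taken effect, because that process holds $x$. Either it puts $x$ back, or the gap reaches the head and the others declare that it has dequeued $x$. The dangerous case is a *path* of late steps, such as $x\to\bot\to y$, which leaves no gap.

### 2.3 Values as Markers

Suppose that there are $L$ different null markers. Each process working on a cell can then use a marker that no late step expects, until $\Omega(L)$ processes have stalled on that cell. Only $O(T/L)$ cells can be so crowded.

The model provides only one null. However, the queue can keep the first $L$ distinct values it receives and use them as markers. This costs $O(L+T/L)$ cells, which is $O(\sqrt T)$ for the best $L$.

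Dequeues now treat some stored values specially. Value-independence forbids this for elements that are stored once. Storing every element twice restores the condition, at a further cost of about $C$ cells.

## 3 Memory Overhead: The Lower Bound

### 3.1 The Lower Bound: Proof Overview

As in [1], we fill the queue and then let paused processes replace a middle element $x$ by another value $y$. The difficulty is to prepare these processes cheaply.

When $X\le C-3$, some middle element is always stored in a single cell. We choose up to $2X+3$ cells and grow a small tree of paused steps in each. Counting shows that one of these trees can be used.

For larger $X$, every element may have several copies, and all of them must be changed from the same $x$ to the same $y$. We then restrict the inputs to $O(C+X)$ values and reuse paused processes. Two trees per cell suffice to reach a point from which every change of every cell can be reproduced by paused steps.

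### 3.2 Model

**Memory.** There are $T$ deterministic asynchronous processes. They apply read, write and CAS to $m=C+X$ cells and to any number of metadata locations of unlimited size. A cell holds a value or $\bot$, and initially holds $\bot$. We do not call $\bot$ a value. A value is *stored* if some cell holds it, and *absent* otherwise.

A process is *idle* if it has no pending operation. Anything it keeps between operations counts as part of the memory. A solo run of an idle process is therefore determined by the process, the memory state and the operations invoked.

**Bounded queue.** The queue is initially empty. The operation `enqueue(x)` appends $x$ and returns `true` if the queue has fewer than $C$ elements, and returns `false` otherwise. The operation `dequeue()` removes and returns the oldest element, or returns $\bot$ if there is none.

**Correctness and progress.** All implementations are linearizable [2]. An implementation is *obstruction-free* if an operation that runs alone for long enough completes. It is *lock-free* if infinitely many operations complete in every infinite execution.

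### 3.3 Algorithm Restrictions

A *drain* is a solo sequence of dequeues that ends at the first response $\bot$. Below, $S$ is the memory state after any finite execution, and $p$ is any process that is idle at its end.

**Definition 1.** An implementation is *non-creative* if each value that an operation writes to a cell or returns is its argument, or was read from a cell by that operation.

**Definition 2.** An implementation is *enqueue-independent* if the following holds for all distinct values $a_1,\dots,a_n,v$ absent from $S$. Let $p$ enqueue $a_1,\dots,a_n$ alone from $S$. Using $v$ in place of $a_i$ gives the same responses and the same final state, except that the cells holding $a_i$ now hold $v$.

**Definition 3.** An implementation is *dequeue-independent* if the following holds whenever exactly one cell of $S$ holds $x$ and the drain by $p$ from $S$ returns $x$ exactly once. If that cell is changed to any value $y$, the drain gives the same responses, with $y$ in place of $x$.

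An implementation is *value-independent* if it satisfies all three definitions.

These are the conditions of [1] in the form used by the proof there. That proof takes the other responses to be unchanged, which we have made explicit. It also applies Definitions 2 and 3 to a process that has completed earlier operations, although they are worded for a process that has never run. Remark 12 treats this narrower wording.

The next condition does not appear in [1]. It is a form of data independence in the sense of Wolper [3].

**Definition 4.** An implementation is *symmetric* if the following holds for every permutation $\pi$ of the values that fixes those stored in $S$. Applying $\pi$ to the arguments of a solo sequence of operations by $p$ from $S$ applies $\pi$ to the responses and to the final cell contents, and leaves the final metadata unchanged.

A non-creative symmetric implementation is enqueue-independent. It need not be dequeue-independent, because the value $y$ in Definition 3 may already be stored elsewhere.

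### 3.4 Auxiliary Notions

Fix an obstruction-free non-creative implementation. A *fill* is a sequence of $C$ enqueues of distinct values $v_1,\dots,v_C$. A *round* is a fill followed by a drain, both by one process. A round that runs alone terminates, by obstruction-freedom and linearizability.

A round is *clean* if all its enqueues succeed and its drain returns $v_1,\dots,v_C,\bot$. By non-creativity, all $C$ values of a clean round are stored at the end of its fill. A solo round from the initial state is clean, so $X\ge0$.

A complete round is *isolated* if it directly follows a dequeue of the same process that returned $\bot$, and no other process takes a step during that dequeue, the round, or in between.

**Lemma 5.** *In any collection of isolated rounds of an execution, the number of rounds that are not clean is at most the number of operations that are pending at another process during some round of the collection.*

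*Proof.* It suffices to treat finite executions. Fix a linearization. Assign to each round the segment between the preceding $\bot$-dequeue and its own last dequeue. These segments have disjoint interiors, and the queue is empty at the start of each. If a segment contains no operation of another process, its round is clean. If it contains one, that operation is pending during the round, and it lies in no other segment. ∎

The next lemma is the final step of the argument in [1].

**Lemma 6.** *No execution ends as follows. A process successfully enqueues distinct values $v_1,\dots,v_C$, where $v_1$ and $v_C$ are arguments of no other enqueue in the execution. Other processes then take some steps. Finally, $C$ consecutive dequeues return*
$$v_1,\dots,v_{i-1},\,y,\,v_{i+1},\dots,v_C,\qquad\text{where }1<i<C\text{ and }y\ne v_i .$$

*Proof.* Number the elements in the order in which a linearization inserts them. Let $v_1$ and $v_C$ have numbers $\alpha$ and $\beta$. The $C$ dequeues remove $C$ elements with numbers in $[\alpha,\beta]$. The element inserted by the $i$-th enqueue also lies in this interval, and none of these dequeues returns it. So the interval contains at least $C+1$ elements. The dequeue of element $\alpha$ starts after element $\beta$ has been inserted. Hence all these elements are in the queue at once, which exceeds its capacity. ∎

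**Graphs of paused steps.** Let $P$ be a set of paused processes and let $\ell$ be a cell. The directed graph $G_\ell(P)$ has the possible contents of $\ell$ as its vertices. It has an arc $a\to a'$ if the next step of some process in $P$ is `CAS(ℓ, a, a')` or a write of $a'$ to $\ell$.

**Lemma 7.** *If $\ell$ holds $x$ and $G_\ell(P)$ has a path from $x$ to $y$, then the processes paused at $\ell$ can change it to $y$ without changing any other location.*

*Proof.* The arcs of a simple path have distinct heads, so they belong to distinct processes. Let these processes take one step each, in the order of the path. ∎

### 3.5 The Lower Bound: Complete Proof

**Theorem 8.** *Let $C\ge3$, and suppose that there are at least $5TC$ values. Consider a deterministic, obstruction-free, linearizable bounded queue for $T$ processes with $C+X$ value-locations.*

*(a) If it is value-independent, then $X\ge\min\{C-2,\ (T-6)/4\}$.*

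*(b) If it is non-creative and symmetric, then $X\ge\sqrt{T/12}-2$.*

The two lemmas below share the general hypotheses of the theorem. The first handles small overhead.

**Lemma 9.** *Suppose that $X\le C-3$. Then $T\le2(2X+3)$ in case (a), and $T\le(X+2)(2X+3)$ in case (b).*

*Proof.* Put $k=2X+3$. Put $b=2$ in case (a) and $b=X+2$ in case (b). Assume for contradiction that $T\ge kb+1$.

**First step: pausing processes.** One process at a time, the *worker*, runs rounds with values that have never been used before. We maintain a set $K$ of at most $k$ cells, initially empty. Each $\ell\in K$ has a *root* value $x_\ell$ and a set $R_\ell$ of contents. The cell is *armed* when $|R_\ell|=b+1$. We apply two rules.

* **Rule 1.** Suppose that, at the end of a fill, $|K|<k$ and some cell outside $K$ holds a value of the current round. Add one such cell $\ell$ to $K$, let $x_\ell$ be its content, and put $R_\ell=\{x_\ell\}$.
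* **Rule 2.** Suppose that the worker's next step would put a content $a\notin R_\ell$ into an unarmed cell $\ell\in K$. Add $a$ to $R_\ell$, pause the worker before this step, and let a new worker start a new round.

Rule 2 applies at most $kb$ times, so a new worker is always available.

An unarmed cell $\ell\in K$ always holds a member of $R_\ell$. By induction, every member of $R_\ell$ is therefore reachable from $x_\ell$ in the graph of paused steps on $\ell$. The roots come from different rounds, so they are distinct.

**Second step: finding a good round.** Call a round *bad* if it has one of the following types.

1. Rule 1 applies in it. There are at most $k$ such rounds.
2. Rule 2 interrupts it. There are at most $kb$.
3. It is the first round of a worker. There are at most $kb+1$.
4. It is isolated but not clean. By Lemma 5 there are at most $kb$.
5. Some value is stored and belongs to $\bigcup_\ell R_\ell$ at the start of the round, but is absent at the end of its fill. By non-creativity this value is never stored again, so there are at most $k(b+1)$ such rounds.

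The total is at most $4kb+2k+1<5T$. Hence one of the first $5T$ rounds is not bad, and $5TC$ values suffice to reach it.

This round is isolated and clean, and neither $K$ nor any $R_\ell$ changes during it. Let its values be $v_1,\dots,v_C$, and let $S$ be the state after its fill. By non-creativity, all values in the sets $R_\ell$ come from earlier rounds.

**Third step: choosing a cell.** Let $\Gamma$ be the set of values in $\bigcup_\ell R_\ell$ that are stored at the start of the round. They are still stored in $S$, as are $v_1,\dots,v_C$. Let $d$ be the number of values $v_i$ that have more than one copy in $S$. Counting cells gives $C+d+|\Gamma|\le C+X$, so
$$|\Gamma|\le X-d .$$

Let $W$ be the set of cells that hold the only copy of some $v_i$ with $1<i<C$. Then $|W|\ge C-2-d$. We claim that
$$|W\cap K|\ge X+1-d .$$
If $|K|<k$, then $W\subseteq K$ because Rule 1 did not apply, and the claim follows from $C\ge X+3$. If $|K|=k$, then
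$$|W\cap K|\ge(C-2-d)+(2X+3)-(C+X)=X+1-d .$$

Since the roots are distinct, some $\ell\in W\cap K$ has a root $x\notin\Gamma$. This $x$ is absent at the start of the round.

In $S$, the cell $\ell$ holds some $v_i\notin R_\ell$, so it is armed. Thus $R_\ell\setminus\{x,\bot\}$ has at least $b-1\ge1$ members. Choose $y$ among them. In case (b) we have $b-1=X+1>|\Gamma|$, and we choose $y\notin\Gamma$.

**Fourth step: the contradiction.** Return to the start of the round and run its fill with $x$ in place of $v_i$. By enqueue-independence, all enqueues succeed and we reach $S$ with $x$ in $\ell$. By Lemma 7 we can then reach the state $S'$ that equals $S$ with $y$ in $\ell$.

The worker's drain from $S'$ returns $v_1,\dots,v_{i-1},y,v_{i+1},\dots,v_C$. In case (a) this is dequeue-independence. In case (b) it follows from symmetry: $y$ is absent at the start of the round, so the round with $y$ in place of $v_i$ is clean, and its fill ends in $S'$.

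The $i$-th value enqueued was $x\ne y$. This contradicts Lemma 6. ∎

The second lemma makes no assumption on how many copies an element has.

**Lemma 10.** *A non-creative symmetric implementation with $m$ cells satisfies $T\le2m(m+C+1)$.*

*Proof.* Put $n=m+C+1$ and assume that $T>2mn$. Fix a set $U$ of $n$ values and two further values $\sigma,\sigma'$. Until the last step we enqueue only values from $U$, so all cell contents lie in $U\cup\{\bot\}$. We restrict the graphs $G_\ell(P)$ to these $n+1$ vertices.

**First step: pausing and reusing processes.** We maintain a set $P$ of paused processes, initially empty, and a worker outside $P$. For a cell $\ell$ with current content $c$, define two sets of vertices of $G_\ell(P)$:

* $\mathrm{In}_\ell$ consists of the vertices from which $c$ is reachable;
* $\mathrm{Out}_\ell$ consists of the vertices reachable from $c$.

Both sets contain $c$.

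The worker completes its pending operation, if it has one, and then runs rounds with values specified below. Suppose that its next step would change some cell $\ell$ to a content outside $\mathrm{Out}_\ell$. We pause it and add it to $P$.

We then prune $P$. For each cell, we keep processes that supply a spanning tree of $\mathrm{In}_\ell$ directed towards its content and a spanning tree of $\mathrm{Out}_\ell$ directed away from it. This preserves all the sets $\mathrm{In}_\ell$ and $\mathrm{Out}_\ell$, and leaves $|P|\le2mn<T$. Any process outside $P$ becomes the next worker. A process pruned from $P$ takes no steps until it is chosen as worker.

**Second step: there are finitely many pauses.** We show that, for each cell, the pair $(|\mathrm{In}_\ell|,|\mathrm{Out}_\ell|)$ never decreases in lexicographic order.

Adding a process to $P$ can only enlarge the two sets, and pruning preserves them. Now suppose that the worker changes the content from $c$ to $c'\in\mathrm{Out}_\ell$. Every vertex that reaches $c$ also reaches $c'$, so $\mathrm{In}_\ell$ does not shrink. If it does not grow, then $c'$ already reached $c$. In that case $c$ and $c'$ reach each other, and $\mathrm{Out}_\ell$ is unchanged.

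Each pause strictly increases the pair of some cell, and the pairs are bounded. Hence there is a last worker $p$, which runs infinitely many rounds alone while $P$ stays fixed. During this run, every later content of a cell $\ell$ is reachable in $G_\ell(P)$ from every earlier one.

**Third step: choosing the values.** For each $F\subseteq U$ with $|F|\le m$, fix distinct values $x_F,y_F\in U\setminus F$ and a list of $C-1$ other values from $U\setminus F$. This is possible because $|U\setminus F|\ge C+1$.

Suppose that $F$ is the set of stored values at the start of a round. The worker enqueues the list for $F$, with either $x_F$ or $y_F$ inserted in position 2. Let $Z$ be the set of cells that would hold this second value after an uninterrupted fill. By symmetry, $Z$ is the same for both choices. The worker uses $x_F$ the first time it meets the pair $(F,Z)$ since becoming the worker, and $y_F$ afterwards.

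In the run of $p$, some pair $(F,Z)$ occurs infinitely often. Its first occurrence uses $x=x_F$. By Lemma 5, some later occurrence is a clean round, and this round uses $y=y_F$. Each cell $\ell\in Z$ thus holds $x$ at one time and $y$ at a later time. So $G_\ell(P)$ has a path from $x$ to $y$ for every $\ell\in Z$.

**Fourth step: the contradiction.** Return to the start of this clean round and replace its first and last values by $\sigma$ and $\sigma'$. By symmetry the round remains clean. Its fill ends in a state $S$ in which exactly the cells of $Z$ hold $y$. By non-creativity, $x$ is absent from $S$.

Now run this fill with $x$ in place of $y$. All enqueues succeed, and we reach $S$ with $x$ in the cells of $Z$. Applying Lemma 7 to each of these cells produces $S$ itself. The drain by $p$ then returns $\sigma,y,\dots,\sigma'$, although $p$ enqueued $\sigma,x,\dots,\sigma'$. This contradicts Lemma 6. ∎

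*Proof of Theorem 8.* Part (a) restates case (a) of Lemma 9.

For part (b), suppose first that $X\le C-3$. Then Lemma 9 gives $T\le(X+2)(2X+3)$. Otherwise $C\le X+2$, so $m\le2X+2$, and Lemma 10 gives $T\le4(X+1)(3X+5)$. In both cases $T\le12(X+2)^2$. ∎

**Corollary 11.** *Under the hypotheses of Theorem 8(a), if $T<2C$ then $X\ge(T-6)/4$.*

*Proof.* In this range $(T-6)/4<(C-3)/2\le C-2$. ∎

**Remark 12 (the narrower wording).** Suppose that Definitions 2 and 3 are assumed only for processes that have never run. Then $X\ge\min\{C-2,\ (T-32)/20\}$.

To see this, modify case (a) of Lemma 9 as follows. Count only roots in type 5 and in $\Gamma$, which is all that case (a) needs. There are then at most $k$ rounds of type 5.

Begin with a drain. Give each fill to a new process. Give the following drain to another new process, unless the round has type 1 or 5, in which case the process that filled also drains. After a pause, run a drain before the next round. It is run by the process that did the latest fill if that process is not paused, and by a new process otherwise. These drains replace the rounds of type 3. Lemmas 5 and 6 still apply, since their proofs only need the operations of a round to run one after another.

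The at most $2k$ pauses and the at most $2k$ unclean rounds cost at most two processes each. The at most $2k$ rounds of types 1 and 5 cost one each. The first drain and the good round cost three together. So $10k+3=20X+33$ processes suffice for the contradiction.

### 3.6 The Upper Bound

**Theorem 13.** *Let $C,T\ge1$ and $B=\lceil\sqrt{2T}\rceil$. There are lock-free linearizable bounded queues, each with one metadata location of unlimited size, that are*

*(a) value-independent and symmetric, with overhead $\min\{T-1,\ C+6B+8\}$;*

*(b) non-creative and symmetric, with overhead $3B+4$.*

**Algorithm overview.** Section 2.1 gives the bound $T-1$. The other two bounds come from one algorithm that keeps $r\in\{1,2\}$ copies of each element in a total of $r(C+3B+4)$ cells.

The first few distinct inputs form a permanent dictionary of markers. Enqueues compete for one open slot, and any of them can publish the winner's value. Only dequeues erase old values, and they do so before taking effect. If a late erase hits a current element, the erasing process either restores the element or receives it as its own response. Appendix A gives the algorithm and its proof.

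Theorems 8 and 13 together give the following.

**Corollary 14.** *Let $C\ge3$, and suppose that there are at least $5TC$ values. Let $X^*$ be the least overhead of a deterministic linearizable implementation in a given class, under either obstruction-freedom or lock-freedom.*

1. *For value-independent symmetric implementations, $1+X^*=\Theta(\min\{C,T\}+\sqrt T)$.*
2. *For non-creative symmetric implementations, $1+X^*=\Theta(\sqrt T)$.*
3. *For value-independent implementations with $C\le T/4$, we have $C-2\le X^*\le C+O(\sqrt T)$.*

## 4 Related Work

The closest work is that of Aksenov et al. [1]. We take from it the model, the alternation of filling and emptying, the chaining of two paused CAS steps through $\bot$, the count based on $2X+3$ cells, and Lemma 6. Our lower bounds add the rooted trees of Lemma 9 and the reuse of paused processes in Lemma 10. Pausing processes just before they write goes back to Burns and Lynch [4].

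Other space bounds for conditional primitives count different resources. Fich, Hendler and Shavit [5] prove linear bounds on the total number of locations in wait-free implementations. Aghazadeh and Woelfel [6] prove time–space trade-offs for ABA detection from bounded objects. Neither bounds the number of value-locations when metadata is unlimited.

Jafarizadeh [7] determines the exact size of a buffer pool for publication by a direct CAS. That bound contains the number of stalled writers divided by the number of tags, much like the term $T/L$ in Section 2.3. It concerns a prescribed publication protocol with a given supply of tags.

Several parts of our algorithm are known techniques. Multiple null values appear in the queues of Tsigas and Zhang [8] and of Koval and Aksenov [9]. The latter assumes distinct elements and an unlimited supply of nulls. Evéquoz [10] places tags owned by processes in array cells. Announcing a tag or pointer to prevent its reuse underlies bounded-tag constructions [11] and hazard pointers [12]. Our algorithm adds two ideas: it obtains its markers from the inputs, and it turns a mistaken erase into a valid dequeue.

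## 5 Discussion

For $C\ge3$, we determined the optimal value-location overhead of non-creative symmetric bounded queues up to constant factors, both with and without dequeue-independence. Several questions remain open.

For value-independent queues with $T\le C$, the leading constant lies between $1/4$ and $1$. We also do not know whether the $\Omega(\sqrt T)$ bound for $T\gg C^2$ follows from value-independence without symmetry.

Some lower limit on the capacity is necessary. For $C=1$ a single cell suffices: an enqueue applies CAS from $\bot$, and a dequeue applies CAS to $\bot$. Our lower bounds do not cover $C=2$, where no element is in the middle.

Finally, our metadata word holds $O((C+T)\log(C+T))$ bits and a version counter. It would be interesting to find the optimal overhead when these bits are charged as well.

## A A Bounded Queue with Input Values as Markers

Fix $r\in\{1,2\}$, and put $L=B+1$. The cells form $r$ copies of a dictionary $D[1..2L]$, together with $C+B+2$ *slots* of $r$ cells each. Their total number is $r(C+3B+4)$.

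**Dictionary.** An `enqueue(x)` begins by applying `CAS(D[i], ⊥, x)` and reading `D[i]` for $i=1,2,\dots,2L$. It stops if it finds $x$. In that case, when $r=2$, it also writes $x$ to position $i$ of the second dictionary.

The entries of $D$ are therefore distinct and never change once set. If the enqueue does not find $x$, the dictionary is full, and we call $x$ *ordinary*. The *markers* are
$$\varphi_0=\bot,\qquad \tau_j=D[2j-1],\qquad \varphi_j=D[2j]\qquad(1\le j\le L).$$
We call $j$ the *index* of $\tau_j$ and $\varphi_j$. No slot is written before the dictionary is full.

**Metadata.** A single location $M$ contains a version counter and the following fields.

* A list `Q` of slots and dictionary positions, which represents the queue.
* At most one *incoming* slot `in`, and a set `J` of *junk* slots. A slot that is not in `Q`, incoming or junk is *free*.
* An index `o(c)` for each slot cell $c$. A cell of the incoming slot is *blank* if it holds $\varphi_{o(c)}$.
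* For each process, a `claim` and a `pin`, each of which is `none` or a pair (slot, index). A claim reserves an index for an erase. A pin prevents an index from being claimed.
* For each process, two fields `result` and `served`.

Initially `Q` and `J` are empty, all `o(c)` are 0, and the remaining fields are `none` or false.

**Attempts.** Each iteration of a `loop` below is an *attempt*. It reads $M$, all slot cells, $D$, and $M$ again, and restarts if $M$ has changed. All its tests refer to what it has read.

A `commit` is one CAS on $M$ that makes the stated changes and increments the version. If it fails, the attempt restarts. Thus $M$ is constant from the start of a committing attempt until its commit. Choices are made by taking the first candidate in a fixed order.

An enqueue that has found its value at position $i$ of the dictionary runs attempts as follows. It returns `false` if $|Q|=C$. Otherwise it commits the addition of position $i$ to the end of `Q` and returns `true`. The remaining code for process $p$ is below.

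```
enqueue(x):                                   // x is ordinary
  loop:
    if |Q| = C: return false
    else if in = none: commit in := a free slot              // open
    else if the first cell c of in is not blank: help()
    else:
      commit pin[p] := (in, o(c)), result[p] := waiting
      if CAS(c, φ_o(c), x): leave the loop                   // insert
  loop:
    if result[p] ≠ waiting: return result[p]
    else: help()

help():       // part of the caller's attempt; u = content of in's first cell
  if r = 2 and the second cell c of in is blank:
    commit pin[p] := (in, o(c))
    CAS(c, φ_o(c), u)                                        // copy
  else:
    ok := (|Q| < C)
    commit: append in to Q if ok, otherwise add it to J;     // resolve
            in := none; every waiting result becomes ok

dequeue():
  loop:
    if Q is empty: return ⊥
    else if |J| ≤ B:
      e := the first entry of Q
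      if e is a dictionary position i:
        commit: remove e from Q
        return D[i]
      else if a cell of e holds some τ_j:
        commit: move e from Q to J;                          // hand over
                served[q] := true, where claim[q] = (e, j)
      else:
        commit: move e from Q to J
        return the value read in the first cell of e
    else:
      s := a slot of J named by fewer than B claims and pins in total
      if every cell of s holds a φ-marker:
        commit: remove s from J;                             // free
                o(c) := the index read in c, for each cell c of s
      else if a cell c of s holds some τ_j:
        commit pin[p] := (s, j)
        CAS(c, τ_j, φ_j)                                     // wipe
      else:
        c := a cell of s holding an ordinary value x
        j := an index in 1..L such that (s, j) is no claim or pin
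             and no cell of s holds τ_j or φ_j
        commit claim[p] := (s, j), served[p] := false
        if CAS(c, x, τ_j):                                   // erase
          if settle(s, j, x): return x

settle(s, j, x):
  loop:
    if in = s and its first cell is not blank: help()
    else: u := (x if s is in Q, otherwise φ_j); leave the loop
  for each cell c of s: CAS(c, τ_j, u)            // restore or wipe
  loop:
    commit claim[p] := none
    return served[p]
```

### A.1 Invariants

**Lemma 15.** *The free slot, the junk slot $s$ and the index $j$ requested by the code always exist.*

*Proof.* An entry leaves `Q` only when $|J|\le B$, and this adds at most one slot to `J`. The only other way for `J` to grow is a resolve with $|Q|=C$. After such a resolve, no slot is opened until an entry leaves `Q`. Hence $|J|\le B+2$ at all times. When a slot is to be opened, $|Q|\le C-1$ and no slot is incoming, so one of the $C+B+2$ slots is free.

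There are at most $2T\le B^2$ claims and pins. If $|J|>B$, some junk slot is therefore named by at most $B-1$ of them. If one of its cells holds an ordinary value, its cells exclude at most one further index. One of the $L=B+1$ indices remains. ∎

A *life* of a slot lasts from its opening to its freeing. It has an incoming phase, possibly a queued phase, and a junk phase. The *value of the life* is the value inserted into the first cell. By the choice of $j$, no pair $(s,j)$ is claimed by two processes at once.

**Lemma 16.** *The following hold for every cell $c$ of every slot $s$.*

*(I1) While $s$ is free, $c$ holds $\varphi_{o(c)}$. During a life, $c$ passes through three stages in order:*

* *it is **blank**, and keeps the marker it had at the opening;*
* *it is **occupied**, and holds the value of the life or a $\tau$-marker;*
* *it is **wiped**, and holds a fixed $\varphi$-marker.*

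*All cells become occupied during the incoming phase, the first cell first. All cells are wiped during the junk phase. Neither phase ends before this has happened.*

*(I2) If $c$ holds $\tau_j$, then some process $q$ has the claim $(s,j)$. Its erase under this claim succeeded in the current life of $s$, and it has not yet applied the CAS in `settle` to $c$. Under one claim, $\tau_j$ is written to $c$ at most once.*

*Proof.* We use induction on the execution. Assume that both statements have held so far.

**Pinned steps.** We first show that if an insert, a copy, or a wipe in `dequeue` is about to succeed, then its cell has not changed since the corresponding attempt read it.

Suppose that this attempt read a marker of index $j$ in $c$ at time $t$. No claim $(s,j)$ has been made since $t$: the word $M$ was constant until the pin was committed, and the pin is still in place.

Suppose that $c$ has changed and returned to that marker. The code never writes $\bot$, and it writes $\varphi_j$ only over $\tau_j$. So $j\ge1$, and $\tau_j$ was written to $c$ after $t$. By (I2), this happened under a claim $(s,j)$, which must have been made before $t$.

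The attempt that made this claim read no marker of index $j$ in $c$. The pair $(s,j)$ was unclaimed during that attempt, so by (I2) no such marker appeared before its commit. Yet $c$ held one at time $t$. Hence $\tau_j$ was also written to $c$ before $t$ under the same claim, contradicting (I2).

We now check each kind of step that can affect the invariants.

**Insert and copy.** The cell has been blank since an attempt saw $s$ incoming. By (I1), the same incoming phase is still running. An insert defines the value of the life. A copy writes a content that was read from the occupied first cell in this phase.

Suppose that this content is $\tau_j$, and let $q$ be the process given by (I2) at the time of that read. The slot is still incoming and its first cell is not blank, so $q$ has not left the first loop of `settle`. Only an erase puts $\tau_j$ into a first cell, so the erase of $q$ was applied there. The copy is therefore the first write of $\tau_j$ to the second cell under this claim.

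**Erase.** The expected value $x$ is ordinary. A successful erase therefore acts on an occupied cell, and $x$ is the value of the current life. By (I2), no $\tau_j$ was written earlier under this claim.

**CAS in `settle`.** After this step, $c$ does not hold $\tau_j$. If the step succeeds, then by (I2) the caller's erase took place in the current life. A restore thus writes the value of this life.

If the step writes $\varphi_j$, the attempt that chose $u$ also ran in this life, and found $s$ outside `Q`. It cannot have found $s$ incoming, because the first cell would then have been occupied. So $s$ is junk.

**Wipe in `dequeue`.** The cell has held $\tau_j$ since $s$ was seen in `J`. By (I1) that life has not ended, so $s$ is still junk.

**Commits.** A resolve follows non-blank reads of all cells during the incoming phase, so all cells are occupied. A freeing commit follows reads of $\varphi$-markers in all cells during the junk phase. So all cells are wiped, and the recorded indices are correct. A claim is released or overwritten only after a failed erase or after all the CAS steps in `settle`. By (I2), no cell of $s$ then holds $\tau_j$. ∎

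### A.2 Progress Guarantee

**Lemma 17.** *The algorithm is lock-free.*

*Proof.* Suppose that only finitely many operations complete in some infinite execution. Then only finitely many are invoked.

Each enqueue inserts or appends at most once, and each resolve requires its own insert. So there are finitely many resolves and changes of `Q`, and hence finitely many openings and freeings. From some point on, `Q`, `in` and `J` are constant.

Claims made after this point name slots that stay in `J`, so they lead to no restores. There are thus finitely many restores. Between two successful erases of a cell in one life there is a restore, so there are finitely many successful erases and calls of `settle`. By (I1), all slot cells are eventually constant.

Consider the attempts that begin after this. An attempt restarts only if another one commits while it runs, so infinitely many attempts finish without restarting. Each of them does one of the following:

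1. it determines the response of an operation;
2. it changes `Q`, `in` or `J`;
3. it ends one of the two loops of `settle`;
4. it commits a pin or claim for a CAS that expects the current content of a cell and would change it.

The first three happen finitely often. In the fourth case, the process can take no further step, since the cells are constant. So this case happens at most $T$ times, a contradiction. ∎

### A.3 Correctness

**Lemma 18.** *The algorithm is linearizable.*

*Proof.* Interpret `Q` as a sequence of values. A dictionary position $i$ stands for $D[i]$, and a slot stands for the value of its current life. We assign linearization points so that this sequence follows the queue specification.

An operation that returns directly because `Q` is full or empty is linearized at the corresponding read of $M$. Adding or removing a dictionary position is linearized at its commit.

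An enqueue whose insert succeeds is linearized at the resolve of that life. Its pin was committed in the same incoming phase, by the proof of Lemma 16. So this resolve is the commit that changes its `result` from `waiting` to `ok`. The enqueue is still pending at that point, and it later returns `ok`. Each resolve corresponds to exactly one such enqueue.

A dequeue that removes a slot without seeing a $\tau$-marker is linearized at that commit. By (I1), it returns the value of the life.

A hand-over linearizes the dequeue of the served process $q$, while the committing process continues its own operation. By (I2), the erase of $q$ succeeded in the current life, so the value $x$ that $q$ holds is the value removed from `Q`. The claim of $q$ is in place at the commit. Hence its dequeue is pending, and it will return $x$ when it releases the claim.

This dequeue has not been linearized before. Had it been served under an earlier claim, it would have returned. Under the current claim it can be served only in this life, and a slot leaves `Q` at most once per life.

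These cases cover all changes of `Q` and all responses. ∎

*Proof of Theorem 13.* The queue of Section 2.1 is value-independent and symmetric, and has overhead $T-1$.

The algorithm of this appendix is lock-free and linearizable by Lemmas 17 and 18. Every value it writes or returns, including every marker, is the argument of the operation or was read from a cell by that operation. So it is non-creative. It only copies values and tests them for equality, and $M$ contains no values. So it is symmetric, and hence enqueue-independent. For $r=1$ its overhead is $3B+4$, which proves (b).

For $r=2$ its overhead is $C+6B+8$, and it remains to check Definition 3. Consider a drain by an idle process from a reachable state $S$. Running alone, this process modifies only cells of junk slots, adds nothing to `Q`, and is never served. Each value it returns is therefore of one of two kinds:

* It belongs to a dictionary position that was in `Q` in $S$. Then it occurs in both dictionaries.
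* It was read from a slot that was queued in $S$ and contained no $\tau$-marker. Then, by (I1), it occurs in both cells of that slot in $S$.

So the drain returns no value that has only one copy in $S$. The premise of Definition 3 never holds, and the algorithm is value-independent. This proves (a). ∎
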